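# Moving Target Monte Carlo on Unbounded Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving Target Monte Carlo (MTMC) runs Metropolis–Hastings on an approximation of the target built from the accepted points. Its convergence theorem assumes that the approximations converge, that the frozen kernels are uniformly ergodic, and that adaptation diminishes. We treat nearest neighbour MTMC on $\mathbb R^d$, whose frozen kernels have no stationary distribution at all. For Gaussian proposals we prove convergence in total variation and a strong law of large numbers under a tail condition on the target alone. The condition cannot be dropped: for Student targets in high dimension the chain escapes to infinity with positive probability. For smooth strongly log-concave targets we bound the error caused by the approximation, and for $d\le3$ we obtain the central limit theorem of the exact chain.

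## 1 Introduction

Suppose that we wish to sample from a density $p$ which is costly to evaluate. Ying, Mao and Mosegaard [1] proposed to replace $p$ in the Metropolis–Hastings ratio by an approximation $a_n$, and to evaluate $p$ only at accepted points. Their example is nearest neighbour interpolation, used earlier for sampling by Sambridge [2]. Their main result [1, Theorem 4.6] adapts the coupling proof of Roberts and Rosenthal [3]. It requires that $a_n\to p$, that the kernel $P_n$ built from $a_n$ converges to $a_n$ uniformly in $n$ and in the starting point, and that successive kernels become close.

On $\mathbb R^d$ their example is outside this theorem. A nearest neighbour interpolant is bounded below by a positive constant, so it is not integrable and $P_n$ has no stationary distribution. The more general theory of Fort, Moulines and Priouret [4] does not apply either, for the same reason.

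The closest later or parallel results obtain stability from extra structure. Conrad, Marzouk, Pillai and Smith [5] use local regression with additional refinement steps, on a compact space or for asymptotically Gaussian targets. Davis, Marzouk, Smith and Pillai [6] allow more general tails. They correct the acceptance ratio using a Lyapunov function, and assume that the correction dominates the approximation error. Sherlock, Golightly and Henderson [7] add an exact second acceptance stage to a nearest neighbour approximation, and assume a uniform minorisation.

In this paper we show that the unmodified nearest neighbour chain stabilises itself. We assume nothing about the approximations and nothing about the kernels. The targets covered include every Gaussian, every density $e^{-|x|^\beta}$ with $\beta>0$, and every Student density with enough degrees of freedom. In unexplored regions the approximation error is as large as the drift, so a perturbation argument is not available. We use instead an inequality for Voronoi diagrams which holds for every set of evaluated points.

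Sections 2 and 3 describe the two algorithms. Subsection 4.1 reduces convergence to tightness. Subsection 4.2 gives the main result, Theorem 4.2, and Subsection 4.3 verifies the drift condition behind it. Subsection 4.4 shows that the algorithm fails for heavier tails. Section 5 gives the rate of convergence.

## 2 Markov Chain Monte Carlo (MCMC)

Let $\mathcal H\subset\mathbb R^d$ be open or closed. Let $p$ be continuous and positive on $\mathcal H$ with $0<\int p<\infty$, and let $\pi$ be the normalised distribution. Let $q(x,y)$ be a continuous positive proposal density. The Metropolis–Hastings kernel $P$ accepts a proposal with probability
$$\alpha(x,y)=1\wedge\frac{p(y)q(y,x)}{p(x)q(x,y)}.$$
It is $\pi$-invariant, irreducible and aperiodic, and compact sets are small. We use two standard facts. For measures, $\|\cdot\|$ is the total variation distance.

**(F1)** $T_N(x):=\|P^N(x,\cdot)-\pi\|\to0$ for almost every $x$ [8, Theorem 4].

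**(F2)** Suppose $PV\le V-F+b1_E$, with $V\ge0$ finite, $F\ge1$ and $E$ compact. If $|f|\le CF$, then $\hat f-P\hat f=f-\pi(f)$ has a solution with $|\hat f|\le C'(1+V)$. If $\pi(\hat f^2)<\infty$, the asymptotic variance of $f$ along the chain is $\sigma_f^2=\pi(\hat f^2-(P\hat f)^2)$ [9, Theorems 17.4.2 and 17.4.4].

## 3 Moving Target Monte Carlo (MTMC)

### 3.1 Description of the method

At time $n$ the algorithm holds a point $X_n$ and a positive function $a_n$, both determined by the past $\mathcal F_n$. It makes a Metropolis–Hastings step with $a_n$ in place of $p$. If the proposal is accepted, it evaluates $p$ there and updates the approximation. Write $\alpha_n$ for the acceptance probability and $P_n$ for the kernel of this step. Put
$$\Delta_n=\int|\alpha_n(X_n,y)-\alpha(X_n,y)|\,q(X_n,y)\,dy .$$
Then $\|P_n(X_n,\cdot)-P(X_n,\cdot)\|\le\Delta_n\le1$.

### 3.2 Example: Nearest Neighbour Approximation

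Let $\mathcal H=\mathbb R^d$ and $q(x,y)=\varphi(y-x)$, where $\varphi$ is the standard Gaussian density. The proposals are $X_n+Z_{n+1}$. The *design* $S_n$ consists of a finite initial set containing $X_0$, together with all accepted points. The value $a_n(y)$ is the value of $p$ at the point of $S_n$ nearest to $y$. Ties form a null set and play no role.

The pair $(X_n,S_n)$ is a Markov chain on *states* $(x,S)$, where $S$ is finite and $x\in S$. We call its kernel $\mathbf P$. Put $U=-\log p$, and let $x+s(z)$ be the point of $S$ nearest to $x+z$. The increment $z$ is accepted with probability
$$\alpha_S(z)=\exp\{-(U(x+s(z))-U(x))_+\}.$$
Since $x\in S$, we have $|z-s(z)|\le|z|$ and $|s(z)|\le2|z|$.

*Remark.* A linear change of variables gives the case of $N(0,\Sigma)$ proposals, with distances measured in the norm $|\Sigma^{-1/2}\cdot|$.

## 4 Proof of Convergence

### 4.1 The Comparison Method

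We first compare MTMC with the exact chain. This is a routine perturbation argument, close to those in [3, 5], and it holds for any approximation method.

**Theorem 4.1.** *In the setting of Subsection 3.1, suppose that $a_n\to p$ uniformly on compact sets, in probability.*

*(i) $\|\mathcal L(X_n)-\pi\|\to0$ if and only if the laws $\mathcal L(X_n)$ are tight.*

*(ii) Suppose that the convergence of $a_n$ is almost sure. Let $W\ge1$ have compact sublevel sets, let $m\ge0$, and suppose that $\limsup n^{-1}\sum_{t<n}W^{m+1}(X_t)<\infty$ almost surely. Then $n^{-1}\sum_{t<n}\Delta_t\to0$ almost surely. For every measurable $f$ with $|f|\le CW^m$, also $n^{-1}\sum_{t<n}f(X_t)\to\pi(f)$ almost surely.*

*Proof.* Let $E$ be compact. By Scheffé's lemma, $\{q(x,\cdot):x\in E\}$ is compact in $L^1$. The map $u\mapsto1\wedge e^u$ is 1-Lipschitz. Hence, on $\{X_n\in E\}$ and for compact $E'\supset E$,
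$$\Delta_n\le2\sup_{E'}|\log(a_n/p)|+\sup_{x\in E}\int_{\mathcal H\setminus E'}q(x,y)\,dy .$$
The last term can be made arbitrarily small. So $\Delta_n1\{X_n\in E\}\to0$ in probability, and almost surely in case (ii).

Compactness in $L^1$ and (F1) also give $\delta_N:=\sup_{x\in E}\int q(x,y)T_N(y)\,dy\to0$. The overall acceptance probability of $P$ is positive and lower semicontinuous, so the rejection probability is at most some $r<1$ on $E$. Thus $T_{N+1}\le rT_N+\delta_N$ on $E$, and $\sup_ET_N\to0$.

(i) Tightness is clearly necessary. Telescoping $\mathbb E\,P^{N-i}f(X_{n+i})$ over $i$, for $0\le f\le1$, gives
$$\|\mathcal L(X_{n+N})-\pi\|\le\mathbb E\,T_N(X_n)+\sum_{i<N}\mathbb E\,\Delta_{n+i}.$$
Under tightness the sum tends to zero as $n\to\infty$. The first term tends to zero as $N\to\infty$, uniformly in $n$.

(ii) The upper fraction of time spent in $\{W>R\}$ is $O(1/R)$. Hence the averages of $\Delta_t$ tend to zero. For bounded $h$, the strong law for bounded martingale differences then gives $n^{-1}\sum_{t<n}(h-Ph)(X_t)\to0$.

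So for bounded $f$, the averages of $f$ and of $P^Nf$ are asymptotically equal. Since $|P^Nf-\pi(f)|\le2\|f\|_\infty T_N$, letting $N\to\infty$ and then $R\to\infty$ proves the claim for bounded $f$. Applied to $W^{m+1}\wedge R$, this gives $\pi(W^{m+1})<\infty$. The general case follows from $|f|1\{W>R\}\le CW^{m+1}/R$. ∎

In this setting, tightness therefore replaces both kernel conditions of [1, Theorem 4.6]. The real difficulty is to prove tightness and the convergence of $a_n$.

### 4.2 The Proof

From now on we consider the chain of Subsection 3.2, and we make the following assumption.

**(T)** $U(x)\to\infty$ as $|x|\to\infty$. Outside some ball, $U$ is $C^2$ and $\nabla U\ne0$. As $|x|\to\infty$, either $\liminf|\nabla U|>0$ (the *light* case) or $|\nabla U|\to0$ (the *heavy* case).

Rescaling $p$, we may assume $U\ge1$. Define
$$\kappa=\limsup_{|x|\to\infty}\frac{\|\nabla^2U\|\,(1+|\nabla U|)\log(e+|\nabla U|)}{|\nabla U|^2}.$$

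**Theorem 4.2.** *For all integers $d\ge1$ and $m\ge0$ there is $\eta=\eta(d,m)>0$ with the following property. If (T) holds and $\kappa<\eta$, then from every initial state:*

1. *$a_n\to p$ uniformly on compact sets, almost surely;*
2. *$\|\mathcal L(X_n)-\pi\|\to0$;*
3. *$n^{-1}\sum_{t<n}f(X_t)\to\pi(f)$ almost surely, for every measurable $f$ with $|f(x)|\le C(1+|x|)^m$.*

*Remark.* The condition $\kappa=0$ is invariant under linear changes of variables, so it covers every proposal covariance and every $m$. It holds whenever $\nabla^2U$ is bounded and $|\nabla U|\to\infty$. This includes Gaussians, finite Gaussian mixtures with a common covariance, and posteriors with a Gaussian prior and a $C^2$ log-likelihood with bounded derivatives. It also holds for $U=|x|^\beta$ with $\beta>0$, and for polynomials with a positive definite leading form. No convexity is needed.

The theorem follows from a drift condition for the pair $(X_n,S_n)$, which is proved in the next subsection. The constants $c_U,C_U>0$ may depend on $U,d,m$, but never on the design.

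**Proposition 4.3.** *Under the assumptions of Theorem 4.2 there are a closed ball $B$ and a continuous $W\ge1$, with $1+|x|\le C_UW(x)$, such that the following holds. For each integer $j$ with $d+1\le j\le2m+2d+4$ there is a function $V_j(x,S)$ with $\frac12W^j(x)\le V_j\le W^j(x)$ and*
$$\mathbf PV_j\le V_j-c_UW^{j-d-1}+C_U1_B.\tag{1}$$

*Proof of Theorem 4.2.* Let $\tau=\inf\{t\ge1:X_t\in B\}$. Summing (1) up to $\tau$ gives
$$\mathbb E_{x,S}\sum_{t<\tau}W^{j-d-1}(X_t)\le C_UW^j(x).$$
Let $\Xi=\sum_{t<\tau}W^{m+1}(X_t)$, so that $\Xi\ge\tau$. Expand the square, use the Markov property with $j=m+d+2$, and then take $j=2m+2d+4$. This gives
$$\mathbb E_{x,S}\,\Xi^2\le C_U\,\mathbb E_{x,S}\sum_{t<\tau}W^{2m+d+3}(X_t)\le C_UW^{2m+2d+4}(x).\tag{2}$$

So the chain visits $B$ infinitely often. The successive excursion sums of $W^{m+1}$ have uniformly bounded conditional second moments. The martingale strong law gives $\limsup n^{-1}\sum_{t<n}W^{m+1}(X_t)<\infty$ almost surely.

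Let $r_0$ be the radius of $B$, which we centre at the origin, and let $r>r_0$. Decomposing at the last visit to $B$ and using (2),
$$\mathbb P(|X_n|>r)\le\mathbb P(\tau>n)+\sum_{k\ge1}\min\Big\{\frac{C_U}{k^2},\ \mathbb P\Big(\sum_{i\le k}|Z_i|>r-r_0\Big)\Big\}.$$
The series tends to zero as $r\to\infty$, so the laws of $X_n$ are tight.

Finally, fix a ball $B'$. If $x\in B$ and $x+z\in B'$, then $x+s(z)$ lies in a bounded set that does not depend on $S$. Hence each step from $B$ enters $B'$ with probability bounded below. By the conditional Borel–Cantelli lemma, $\bigcup_nS_n$ is almost surely dense. This proves statement 1, and Theorem 4.1 gives the other two. ∎

### 4.3 The Drift Condition

We begin with the intuition. The nearest point map is the gradient of a convex function, so it is monotone. If $U$ is linear, $\alpha_S$ therefore decreases in the uphill direction, whatever the design. The mean step is then never uphill.

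Two obstacles remain. First, the drift can vanish: at the highest point visited so far, every proposal is accepted. Second, the acceptance probability can be very small, so the errors due to curvature must be bounded relative to it. The next lemma deals with the second obstacle. For the first, we show that after two accepted moves the chain has, with probability bounded below, a strictly downhill drift.

**Lemma 4.4.** *Let $S$ be finite with $0\in S$, and let $s(z)$ be the point of $S$ nearest to $z$. Let $U$ be $C^2$ with $\|\nabla^2U\|\le M$ on $\{|z|\le2r\}$. Let $\chi\ge0$ be nonincreasing, and let $f\ge0$ be Lipschitz and supported in $\{|z|\le r\}$. Then, with $s=s(z)$,*
$$\int\chi(U(s))\Big[\big(\nabla U(s)+M(z-s)\big)\cdot\nabla f(z)+Md\,f(z)\Big]dz\ge0 .$$

*Proof.* Only Voronoi cells with $|s|\le2r$ meet the support of $f$. On the cell of $s$, the bracket is the divergence of $f(z)(\nabla U(s)+M(z-s))$.

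On the facet $F_{ss'}$ shared with the cell of $s'$, the outer normal is $(s'-s)/|s'-s|$, and $(z-s)\cdot(s'-s)=\frac12|s'-s|^2$. By Taylor's formula,
$$\big(\nabla U(s)+M(z-s)\big)\cdot(s'-s)\ge U(s')-U(s).$$
Apply the divergence theorem to each cell and pair the two sides of each facet. The integral is at least
$$\sum_{\{s,s'\}}\frac{\big(\chi(U(s))-\chi(U(s'))\big)\big(U(s')-U(s)\big)}{|s'-s|}\int_{F_{ss'}}f ,$$
and every term is nonnegative. ∎

*Notation.* The constants $c,C$ depend only on $d$ and $m$. We decrease $\eta$ finitely many times, in terms of $d$ and $m$ only. A point $x$ is *far* if $|x|>r_0$, where $r_0$ is large in terms of $U$ and $\eta$. At $x$ we choose coordinates with $\nabla U(x)=ge_1$, $g>0$, and put
$$\gamma=\frac g{1+g},\qquad \ell=\log(e+g),\qquad\varepsilon=\frac{\eta\gamma}\ell,\qquad K=\frac1{16\sqrt\varepsilon}.$$
Thus $\varepsilon\le\eta$, and $\kappa<\eta$ gives $\|\nabla^2U\|\le\varepsilon g$ outside a ball. Let $W=U$ in the light case and $W=e^{2\eta U}$ in the heavy case. Fix $j$ as in Proposition 4.3, so that $j\ge2$, and put
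$$H=W^j,\qquad D=|\nabla H|,\qquad\Gamma=\gamma D.$$

**Lemma 4.5.** *Outside some open ball $B_0$,*
$$1+|x|\le C_UW,\quad1+g\le2W,\quad c_UW^{j-1}\le\Gamma\le3j\varepsilon H,\quad\|\nabla^2H\|\le4j\varepsilon D.\tag{3}$$
*If $x$ is far and $|v|\le3K$, then $x+v\notin B_0$, the values of $\varepsilon,D,\Gamma$ at $x+v$ are within a factor 2 of those at $x$, and*
$$\|\nabla^2U(x+v)\|\le4\varepsilon g,\quad|\nabla U(x+v)-ge_1|\le\frac g{100},\quad|U(x+v)-U(x)-gv_1|\le\frac g8.\tag{4}$$
*Moreover, for far $x$ and all $z$,*
$$H(x+z)-H(x)\le De^{|z|}.\tag{5}$$

*Proof.* Choose $B_0$ so that, outside it, $g>0$ and $\|\nabla^2U\|\le\varepsilon g$. Follow the curve of steepest descent from $x$, parametrised by the value $u$ of $U$. It stays in a compact sublevel set, and $U$ is bounded below, so it reaches $\partial B_0$.

Along the curve $|dg/du|\le\varepsilon$. Hence $\log g$ is $\eta$-Lipschitz in $u$, and $(1+g)\ell$ is $2\eta$-Lipschitz in $u$. The length of the curve is $\int du/g$. It follows that
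$$g\ge c_Ue^{-\eta U},\qquad(1+g)\ell\le C_U+2\eta U,\qquad1+|x|\le C_UW .$$
Enlarge $B_0$ so that $(1+g)\ell\le3\eta U$ in the light case and $(1+g)\ell\le3/2$ in the heavy case. In both cases $|\nabla\log W|\le3\varepsilon$ and $1+g\le2W$. The formula $\Gamma=j\gamma H|\nabla\log W|$ gives the two bounds on $\Gamma$. Writing $H=\psi(U)$, we have $0\le g\psi''/\psi'\le j|\nabla\log W|$, which gives the bound on $\nabla^2H$.

The function $t^2/((1+t)\log(e+t))$ is increasing, and at most quadruples when $t$ doubles. So along a segment from $x$ we have $\|\nabla^2U\|\le4\varepsilon g$, as long as $|\nabla U|\in[g/2,2g]$ and the segment stays outside $B_0$. Over a length $3K$ the gradient changes by at most $12\varepsilon Kg\le g/100$, so the first restriction is never violated.

If the segment reached $\partial B_0$, then $g$ would lie in a fixed compact subset of $(0,\infty)$. Then $K\le C_U$, which is impossible for far $x$. Taylor's formula with $2\varepsilon(3K)^2\le1/8$ completes (4). The comparison of $\varepsilon,D,\Gamma$ follows from (4) and $|\nabla\log D|\le4j\varepsilon$.

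For (5), note that $|\nabla\log D|\le1$ outside $B_0$. If the segment from $x$ to $x+z$ avoids $B_0$, integrate along it. Otherwise use that $H$ and $D$ tend to infinity. For far $x$, the value $H(x)$ exceeds $\max_{\bar B_0}H$, and $D(x)$ exceeds $\max_{\partial B_0}D$. So (5) is trivial if $x+z\in B_0$, and otherwise follows by integrating from the last point of the segment in $\bar B_0$. ∎

Let $A=\int\alpha_S\varphi$ be the probability of moving. Let $\nu(dz)=A^{-1}\alpha_S(z)\varphi(z)\,dz$ be the law of the accepted increment.

**Lemma 4.6.** *For far $x$ and every design,*
$$A\ge c(1+g)^{-d},\qquad\nu(|z|^2)\le C\ell,\qquad\nu\big(e^{|z|}1\{|z|>K\}\big)\le C\varepsilon.\tag{6}$$
*If $f$ is Lipschitz, $0\le f\le\Lambda\varphi$ and $|\nabla f|\le\Lambda(1+|z|)\varphi$, then*
$$\frac1A\int\alpha_S\,\partial_1f\ge-C\Lambda\eta\gamma.\tag{7}$$

*Proof.* If $|z|\le1/(1+g)$, then $U(x+s(z))-U(x)\le3$ by (4). This gives the bound on $A$, so $1/A\le Ce^{d\ell}$. Jensen's inequality gives
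$$\nu(|z|^2)\le4\log\nu(e^{|z|^2/4})\le4\log(2^{d/2}/A)\le C\ell .$$
The last quantity in (6) is at most $Ce^{d\ell-K^2/8}$. Since $K^2\ge\ell/(256\eta)$, this is at most $Ce^{-K^2/16}\le C\varepsilon$.

For (7), let $\tilde f$ be $f$ times a 1-Lipschitz cutoff with values in $[0,1]$, equal to 1 on $\{|z|\le K\}$ and to 0 on $\{|z|\ge K+1\}$. Apply Lemma 4.4, centred at $x$, to $\tilde f$, with $M=4\varepsilon g$ and $\chi(u)=e^{-(u-U(x))_+}$. We have $|\nabla U(x+s)-ge_1|\le2M|z|$ and $|z-s|\le|z|$. Therefore
$$g\int\alpha_S\,\partial_1\tilde f\ge-M\int\alpha_S\big(3|z||\nabla\tilde f|+d\tilde f\big)\ge-C\Lambda MA\ell=-C\Lambda gA\eta\gamma .$$
By (6), replacing $\tilde f$ by $f$ changes $A^{-1}\int\alpha_S\partial_1\tilde f$ by at most $C\Lambda\varepsilon\le C\Lambda\eta\gamma$. ∎

Taking $f=\varphi$ in (7) gives
$$\nu(z_1)\le C\eta\gamma.\tag{8}$$
Next let $\Phi$ be the standard normal distribution function, and take Stein's function [10]
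$$f(z)=\Phi(z_1\wedge(-1))\,\big(1-\Phi(z_1\vee(-1))\big)\,(2\pi)^{-(d-1)/2}e^{-(z_2^2+\dots+z_d^2)/2}.$$
It satisfies the hypotheses with $\Lambda\le C$, and $\partial_1f=(1\{z_1\le-1\}-\Phi(-1))\varphi$. Since $\Phi(-1)>0.15$, (6) and (7) give
$$\nu(z_1\le-1,\ |z|\le K)\ge1/8.\tag{9}$$

**Definition 4.7.** A state is *open* if $\alpha_S=1$ on some ball of radius $1/32$ whose centre $b$ satisfies $|b|\le1$. At an open state $A\ge c$, so we can fix $L=L(d)\ge1$ such that $\nu(|z|>L)\le1/32$ at all open states. An open state with $x\notin B_0$ is *guarded* if $S$ contains a point $x+v$ with $|v|\le L$ and $v_1\ge1/2$.

We write $\mathcal O$ and $\mathcal G$ for these two sets of states. The *new state* after an accepted increment $z$ is $(x+z,S\cup\{x+z\})$.

**Lemma 4.8.** *Let $x$ be far.*

*(a) With $\nu$-probability at least $1/16$, we have $z_1\le-3/4$, $|z|\le K+1$, and the new state is open.*

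*(b) If $(x,S)$ is open, then with $\nu$-probability at least $1/32$ we have $|z|\le L$ and the new state is guarded.*

*(c) If $(x,S)$ is guarded, then $\nu(z_1)\le C\eta\gamma-c\gamma$.*

*Proof.* (a) Split the set in (9) into the part $\mathcal T'$ where $\operatorname{dist}(x+z,S)\ge1/16$, and the rest $\mathcal T''$. For $z\in\mathcal T'$, the Voronoi cell of the new point contains the ball of radius $1/32$ about it. So the new state is open.

For $z\in\mathcal T''$, choose $x+v\in S$ with $|v-z|<1/16$, and put $z'=z+e_1/4$. Then $|s(z')-z'|\le5/16$, so $s_1(z')\le-7/16$. By (4), $\alpha_S(z')=1$. Also $\varphi(z')\ge\varphi(z)$. Hence $\nu(\mathcal T''+e_1/4)\ge\nu(\mathcal T'')$.

The new state after $z'$ is open. Indeed, a proposal within $1/32$ of $x+v$ has its nearest neighbour within $1/16$ of $x+v$. This neighbour differs from $x+z'$ by $-e_1/4$ plus a vector of length at most $1/8$. By the gradient bound in (4), it has a smaller value of $U$ than $x+z'$, so the proposal is accepted.

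By (9), one of $\mathcal T'$ and $\mathcal T''+e_1/4$ has mass at least $1/16$.

(b) Intersect the event in (a) with $\{|z|\le L\}$. The old point has displacement $-z$ from the new one. By (4),
$$-z\cdot\nabla U(x+z)\ge\tfrac34g-4\varepsilon gL^2\ge\tfrac12|\nabla U(x+z)|.$$

(c) Take $b$ and $v$ from Definition 4.7, and put $t=2(L+2)^2+4$. If $|z-b-te_1|\le1/32$, then $z_1\ge t-2$ and
$$|z-v|^2\le(z_1-\tfrac12)^2+(L+2)^2<(z_1-\tfrac14)^2 .$$
Hence $s_1(z)>1/4$. For small $\eta$, (4) applies and gives $\alpha_S(z)\le e^{-g/8}\le1-\gamma/8$.

Let $\zeta$ be a fixed smooth probability density supported in $\{|z|<1/32\}$, and set $f_0(z)=\int_0^t\zeta(z-b-ue_1)\,du$. Then $\partial_1f_0(z)=\zeta(z-b)-\zeta(z-b-te_1)$, so $\int\alpha_S\partial_1f_0\ge\gamma/8$.

The function $f_0$, its gradient and its support are bounded in terms of $d$. So $f=\varphi-c'f_0$ satisfies the hypotheses of (7) with $\Lambda\le C$, for a small $c'=c'(d)>0$. Since $A\le1$, (7) gives $\nu(z_1)\le C\eta\gamma-c'\gamma/8$. ∎

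*Proof of Proposition 4.3.* Set $\Gamma=0$ on $B_0$, and let a prime denote evaluation at the new state. Let $x$ be far. Use Taylor's formula for $|z|\le K$ and (5) for $|z|>K$. With (6), this gives
$$\nu(H')-H\le D\big(\nu(z_1)+C\varepsilon\ell\big)=D\big(\nu(z_1)+C\eta\gamma\big).$$
By (8) and Lemmas 4.5 and 4.8, there is $c_0=c_0(d)\in(0,1)$ with
$$\nu(H')-H\le C\eta\Gamma-c_0\Gamma1_{\mathcal G},\qquad\nu(\Gamma'1'_{\mathcal G})\ge c_0\Gamma1_{\mathcal O},\qquad\nu(\Gamma'1'_{\mathcal O})\ge c_0\Gamma .$$
Define
$$V_j=H-c_0\Gamma1_{\mathcal G}-c_0^2\,\Gamma1_{\mathcal O}.$$
By (3), $H/2\le V_j\le H$ for small $\eta$. When we add the three inequalities with the corresponding weights, the indicators cancel:
$$\nu(V_j')-V_j\le(C\eta-c_0^3)\Gamma\le-\tfrac12c_0^3\,\Gamma .$$
A rejection changes neither the point nor the design. Hence, by (3) and (6),
$$\mathbf PV_j-V_j=A\big(\nu(V_j')-V_j\big)\le-c_UW^{j-1-d}.$$
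Finally, (5) at one far point shows that $H(y)\le C_Ue^{|y|}$. So $\mathbf PV_j$ is bounded on $B=\{|x|\le r_0\}$, and (1) follows. ∎

### 4.4 Example: Student Targets

Let $p(x)=(b+|x|^2)^{-\theta/2}$ with $b>0$ and $\theta>d$. The parameter $b$ accounts for the scale of the proposal. Assumption (T) holds and $\kappa=1/\theta$, so MTMC converges when $\theta>1/\eta(d,0)$. The exact chain converges for every $\theta>d$. MTMC does not.

**Theorem 4.9.** *If $d<\theta\le\frac1{32}(5/4)^{d/2}$, then from every initial state $\mathbb P(|X_n|\to\infty)>0$. In particular, $\liminf\|\mathcal L(X_n)-\pi\|>0$.*

The hypothesis forces $d\ge70$, and it holds for the Cauchy distribution in all these dimensions. Thus $\eta(d,m)$ in Theorem 4.2 has to be exponentially small in $d$. The reason is that in high dimension the nearest neighbour of a proposal is nearly always the current point, so the chain hardly feels the target. The proof is a Lyapunov argument of Lamperti's type [11], applied to blocks of steps.

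*Proof.* Put $u(x)=1/(1+|x|^2)$ and $r=|x|$. Terms $o(1)$ refer to $r\to\infty$ and are uniform over the designs considered. Increments with $|z|>r^{1/4}$ have probability smaller than any power of $1/r$. Their contribution is absorbed in the error terms.

*One step.* Let $I(x,S)=\mathbb E[|Z|^21\{s(Z)\ne0\}]\le d$. For $j=1,2$, Taylor's formula gives
$$\mathbb E\,u^j(x+Z)-u^j(x)=-j\big(d-2j-2+o(1)\big)u^{j+1}(x).$$
For $|z|\le r^{1/4}$ we have
$$1-\alpha_S(z)\le(2+o(1))\theta r^{-1}|z|\,1\{s(z)\ne0\},\qquad|u^j(x+z)-u^j(x)|\le(2j+o(1))r^{-2j-1}|z| .$$
Therefore
$$\mathbf Pu^j-u^j\le ju^{j+1}\big(6-d+4\theta I+o(1)\big).\tag{10}$$

If $s(z)=v\neq0$, then $z\cdot v\ge|v|^2/2$, so $e^{z\cdot v/2-|v|^2/4}\ge1$. Taking Gaussian expectations,
$$I(x,S)\le\sum_{y\in S\setminus\{x\}}\psi(y-x),\qquad\psi(v)=\big(d+|v|^2/4\big)e^{-|v|^2/8}.$$
Let $G_t=Z_1+\dots+Z_t$. A direct computation gives $\mathbb E\psi(G_t)\le2d(1+t/4)^{-d/2}$, and hence
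$$\sum_{t\ge1}\mathbb E\psi(G_t)\le4d(5/4)^{-d/2}\le\frac d{8\theta}.$$
Also $\sup_v\mathbb E\psi(v+G_t)\le Ct^{-d/2}$, because $\psi$ is integrable.

*One block.* Start from $(x,S)$ with $|S|\le u(x)^{-2}$, and make $k=\lfloor\sqrt r\rfloor$ steps. Except on a negligible event the chain stays within $r^{3/4}$ of $x$, so that $u(X_t)=(1+o(1))u(x)$. The probability of at least one rejection is $O(k/r)=o(1)$.

If there is no rejection, then $X_t=x+G_t$. Separating old and new design points, we get for $1\le t<k$
$$\mathbb E\,I(X_t,S_t)\le\min\{d,\ Cr^4t^{-d/2}\}+\frac d{8\theta}+o(1).$$
The minimum is $o(1)$ for $t\ge r^{1/4}$, since $d>32$. So the average of $4\theta\,\mathbb EI(X_t,S_t)$ over $t<k$ is at most $d/2+o(1)$. Summing (10), we obtain for large $r$
$$\mathbb E\,u(X_k)\le u(x)-k\,u(x)^2,\qquad\mathbb E\,u(X_k)^2\le u(x)^2.\tag{11}$$

*Escape.* Let $F_n=(|S_0|+n)u(X_n)^2+u(X_n)$, and note that $|S_n|\le|S_0|+n$. Choose $\delta\in(0,1)$ so small that (11) applies whenever $F_n\le\delta$.

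By (11), $F$ is a nonnegative supermartingale along the block times, when stopped as soon as it exceeds $\delta$. With positive probability the first step is accepted and lands where $F_1\le\delta/2$. Start the blocks there. By the maximal inequality, with conditional probability at least $1/2$ we have $F_n\le\delta$ at all block times.

On this event $|X_n|\ge cn^{1/4}$ at all large block times. Almost surely $|Z_t|\le\log t$ for large $t$. So the displacement within a block is $o(|X_n|)$, and $|X_n|\to\infty$. Every compact set then has $\liminf\mathbb P(X_n\notin E)\ge\mathbb P(|X_n|\to\infty)$, which gives the last assertion. ∎

## 5 Rate of Convergence

The rates in [1, Section 5] are for a fixed approximation. We now let the approximation move. Nearest neighbour interpolation has pointwise error of order about $n^{-1/d}$, but its first-order part is a gradient and can be integrated by parts. A bias of order $n^{-2/d}$ is known for matching estimators with independent design points [12]. Here the design is produced by the chain itself.

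**Theorem 5.1.** *Let $U\in C^2(\mathbb R^d)$, with the eigenvalues of $\nabla^2U$ bounded above and bounded away from zero. Let $f$ be Lipschitz, and put $\beta=\min(1,2/d)$. From every initial state and for every $\delta>0$,*
$$\frac1n\sum_{t<n}f(X_t)-\pi(f)=\frac{M_n}n+O_{\mathbb P}(n^{-\beta+\delta}),$$
*where $M_n$ is a martingale and $M_n/\sqrt n\Rightarrow N(0,\sigma_f^2)$. Here $\sigma_f^2$ is the asymptotic variance of the exact chain. In particular, for $d\le3$ MTMC satisfies the same central limit theorem as the exact chain.*

The proof occupies the next two subsections. It uses the usual Poisson equation decomposition, as in [13]. Constants may now depend on $U$, $f$ and $d$. Since $\kappa=0$, Theorem 4.2 holds for all $m$.

### 5.1 The Random Error

As $|x|\to\infty$, in the coordinates of Subsection 4.3 we have $\alpha(x,x+z)\to1\{z_1<0\}$ for $z_1\neq0$. So the overall acceptance probability of $P$ is bounded below on $\mathbb R^d$. For $H=U^2$ we also have $(H(x+z)-H(x))/D\to z_1$. By (5) and Fatou's lemma, $PU^2\le U^2-U$ outside a ball.

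By (F2), the Poisson equation has a solution $\hat f$ of polynomial growth. With $\omega(x,y)=\alpha(x,y)\varphi(y-x)$, the equation reads
$$\hat f(x)\int\omega(x,y)\,dy=f(x)-\pi(f)+\int\omega(x,y)\hat f(y)\,dy .$$
Since $|\nabla_x\log\omega|\le|\nabla U(x)|+|y-x|$, the function $\hat f$ is locally Lipschitz, and its gradient has polynomial growth.

Put $M_n=\sum_{t<n}\big(\hat f(X_{t+1})-P_t\hat f(X_t)\big)$ and $b_t=(P_t-P)\hat f(X_t)$. Then
$$\sum_{t<n}\big(f(X_t)-\pi(f)\big)=M_n+\hat f(X_0)-\hat f(X_n)+\sum_{t<n}b_t .$$
The term $\hat f(X_n)$ is $O_{\mathbb P}(1)$ by tightness.

By Cauchy–Schwarz, the conditional variance of the $t$-th increment of $M$ differs from $(P\hat f^2-(P\hat f)^2)(X_t)$ by at most $\sqrt{\Delta_t}$ times a polynomial in $|X_t|$. By Theorems 4.1 and 4.2, the conditional variances therefore average to $\sigma_f^2$. The conditional fourth moments are bounded by a polynomial in $|X_t|$, so their averages are bounded and Lindeberg's condition holds. The martingale central limit theorem [14, Corollary 3.1] gives $M_n/\sqrt n\Rightarrow N(0,\sigma_f^2)$.

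### 5.2 The Model Error

It remains to bound $\sum_{t<n}|b_t|$. Take $\delta<1/4$, and put $R=n^\delta$, $\rho=R^{-2}$ and $\mathcal B=\{|y|\le2R\}$. Write $a\lesssim b$ if $a\le CR^Cb$ for all large $n$, with $C$ independent of $\delta$. In particular $\log n\lesssim1$.

Theorem 4.2 gives $\sum_{t\le n}|X_t|^m=O(n)$ almost surely for every $m$. So $\max_{t\le n}|X_t|\le R$ with probability tending to one, and below we consider only times $t$ with $|X_t|\le R$. For large $n$, on $\{|y|\le3R\}$ both $U$ and $\log\omega$ (in each argument) change by at most 1 over distances up to $10\rho$. Define
$$h_t(y)=\operatorname{dist}(y,S_t)\wedge\rho,\qquad Q_t=\sup_{y\in\mathcal B}\omega(X_t,y)h_t(y)^2 .$$
Let $\xi_t$ be the conditional probability that step $t$ accepts a point of $\mathcal B$ at distance at least $\rho$ from $S_t$. Such points are $\rho$-separated, so $\sum_t\mathbb E\xi_t\lesssim1$.

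**Lemma 5.2.** $|b_t|\lesssim Q_t+\xi_t+1/n$.

*Proof.* Write $x=X_t$ and $h=h_t$, and let $N(y)$ be the design point nearest to $y$. Put $\Psi(y)=\alpha(x,y)$ and $F(y)=(\hat f(y)-\hat f(x))\varphi(y-x)$. Then
$$b_t=\int\big(\Psi(N(y))-\Psi(y)\big)F(y)\,dy,$$
and $|F|+|\nabla F|\lesssim\varphi(y-x)$ on $\mathcal B$. The complement of $\mathcal B$ contributes at most $1/n$. The set $\mathcal B\cap\{h=\rho\}$ contributes $\lesssim\xi_t+Q_t$.

The function $h^2/2$ is Lipschitz, with gradient $(y-N(y))1\{h<\rho\}$ almost everywhere. On $\{h<\rho\}$, write
$$\Psi(N(y))-\Psi(y)=-\nabla\Psi\cdot\nabla(h^2/2)+\mathcal R(y).$$
The gradient $\nabla\Psi$ vanishes on $\{U<U(x)\}$. On $\Omega=\mathcal B\cap\{U>U(x)\}$ we have $|F\nabla\Psi|+|\operatorname{div}(F\nabla\Psi)|\lesssim\omega(x,\cdot)$. By convexity, $\partial\Omega$ has area $\lesssim1$. Integration by parts on $\Omega$ therefore bounds the contribution of the first term by $\lesssim Q_t$.

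For the remainder, let $\Sigma=\{U=U(x)\}$. If $\operatorname{dist}(y,\Sigma)>h(y)$, Taylor's formula gives $|\mathcal R|\lesssim\Psi h^2$, and these points contribute $\lesssim Q_t$. At the other points $|\mathcal R|\lesssim\Psi h$, and those with $h\le1/n$ contribute $\lesssim1/n$.

The surface $\Sigma$ is convex and has diameter $\lesssim1$, so its $r$-neighbourhood has volume $\lesssim r$ for $r\le1$. Where $h\in(r/2,r]$ we have $\omega h\le2Q_t/r$. Hence each of the $O(\log n)$ remaining dyadic ranges of $h$ contributes $\lesssim Q_t$. ∎

**Lemma 5.3.** *With probability tending to one, $\sum_{t<n}Q_t\lesssim n^{1-\beta}$.*

*Proof.* Partition $\{|x|\le R\}$ into $\lesssim1$ cells of diameter at most $\rho$. Fix a cell, a point $y_0$ in it, a point $y\in\mathcal B$ and a radius $r\le\rho$. Choose $y_1,\dots,y_k=y$ along the segment from $y_0$ to $y$, with spacing at most $\rho$ and $k\lesssim1$. The function $\omega(y_0,\cdot)$ is log-concave and maximal at $y_0$. Hence $\omega(y_0,y_l)\ge\omega(y_0,y)$ for every $l$.

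Suppose that $X_t$ is in the cell and that $S_t$ has a point within $\rho$ of $y_{l-1}$. For $l=1$, the point $X_t$ itself is one. Any proposal within $r$ of $y_l$ then has its nearest neighbour within distance $3\rho$. So the step adds a design point within $r$ of $y_l$ with conditional probability at least
$$\vartheta=c\,r^d\omega(y_0,y).$$
Consequently, except with probability $ke^{-R}$, there is a design point within $r$ of $y$ after $k\lceil R/\vartheta\rceil$ steps from the cell.

Take a union bound over the cells, over $y$ in a $1/n$-net of $\mathcal B$, and over dyadic $r\in[1/n,\rho]$. There are only polynomially many choices, so the exceptional probability tends to zero. Outside the exceptional event, suppose that $i$ steps have already been made from the cell of $X_t$. If $y\in\mathcal B$ and $h_t(y)>8/n$, use the nearest net point and a dyadic $r\in(h_t(y)/4,h_t(y)/2]$. The corresponding ball contains no design point, so
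$$i\,\omega(X_t,y)h_t(y)^d\lesssim1 .$$
Since $\omega\le1$ and $h_t\le1$, we have $\omega h_t^2\le(\omega h_t^d)^\beta$. Thus $Q_t\lesssim(1+i)^{-\beta}+n^{-2}$. Summing over $i<n$ and over the cells proves the lemma. ∎

The two lemmas give $\sum_{t<n}|b_t|=O_{\mathbb P}(n^{1-\beta+C\delta})$. As $\delta$ is arbitrary, Theorem 5.1 follows. ∎

## 6 Discussion

Nearest neighbour MTMC converges on $\mathbb R^d$ for a large class of targets, without a tail correction, additional evaluations or an exact acceptance stage. Its stability comes from the geometry of Voronoi cells, and not from the accuracy of the approximation. For Student targets in high dimension, the same algorithm converges when the tail index is large and fails when it is small.

Several questions remain open. We have not located the critical index, and our value of $\eta(d,m)$ is far from optimal. The proof uses a Gaussian proposal matched to the metric, and Lemma 4.4 does not extend directly to interpolation from several neighbours. Finally, we do not prove a lower bound in Theorem 5.1. For $d\ge5$ our error bound is weaker than the nearly parametric rate which [6] obtains for a different, corrected algorithm.
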